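# Encrypted Transposition and Fourier Transforms in Constant Depth with Polylogarithmically Many Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotations and multiplicative levels are the main costs of linear algebra on packed CKKS ciphertexts. The HETAL training protocol avoids matrix transposition because it is expensive in both. At any fixed depth, the existing algorithms transpose a row-major $n\times n$ matrix with $n^{\Omega(1)}$ rotations. We show that this trade-off is not inherent. For $n$ a power of two, a matrix held in one ciphertext can be transposed to error $\epsilon$ in **two levels with $\mathrm{polylog}(n/\epsilon)$ rotations**, using a logarithmic number of bits of precision. Three levels and polylogarithmically many rotations suffice for the discrete Fourier transform and for each linear step of CKKS bootstrapping. Cancellation is essential at depth two: without it, transposition with error $n^{-6}$ and polynomial gain needs $\exp(\Omega(\log^{1/9}n))$ rotations, while $2^{O(\sqrt{\log n})}$ suffice. Finally, we determine the rotation complexity of HETAL's two matrix products among schoolbook circuits on single ciphertexts. The improvements are asymptotic.

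## 1 Introduction

The CKKS scheme (Cheon et al., 2017) encrypts a vector of $s$ complex numbers and computes on all of its slots in parallel. Data move between slots by cyclic rotations, each of which requires a key switch. Selecting slots requires a plaintext mask, which consumes a level. Levels are scarce, since only bootstrapping restores them.

These costs shape HETAL, the encrypted transfer learning protocol of Lee et al. (2023). Its algorithms $\mathsf{DiagABT}$ and $\mathsf{DiagATB}$ compute $AB^{\intercal}$ and $A^{\intercal}B$ directly, so that training never transposes a matrix. They also exploit two operations that consume no level: summing rotated copies of a ciphertext, and multiplying by $\sqrt{-1}$. A general complex constant, in contrast, costs a level.

Existing algorithms support the decision to avoid transposition. The baby-step giant-step method transposes an $n\times n$ matrix with one level and $O(\sqrt n)$ rotations (Halevi & Shoup, 2018; Jiang et al., 2018). Ma et al. (2024) reach $O(\log n)$ rotations with about $\log n$ levels. Merging their stages into $D$ levels gives $O(Dn^{1/(2D)})$ rotations. The Fourier transforms in bootstrapping follow the same curve, with $s$ in place of $n$ (Chen et al., 2019; Han et al., 2019).

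In this paper, we show that HETAL's two free operations can perform a long convolution with a chirp, up to a scale factor, using very few rotations. This removes the polynomial cost at constant depth. We obtain the following results.

- We transpose a matrix in one ciphertext to inverse-polynomial error with $O(\log^{11/2}n)$ rotations at depth two, or $O(\log^{7/2}n)$ at depth three. Every circuit needs $\log n$ rotations.
- To the same accuracy, we apply any Hankel or Toeplitz matrix with bounded entries, the Fourier transform, and each linear map of bootstrapping with $O(\log^{7/2}s)$ rotations at depth three.
- For circuits without cancellation, we prove that baby-step giant-step transposition is optimal at depth one. At depth two, we give upper and lower bounds through sets without three-term progressions. The lower bounds assume error at most $n^{-6}$.
- For $c$ classes and single-ciphertext operands, we reduce the rotations in HETAL's products from $O(c\log s)$ to $O(c^{2/3}+\log s)$ at depth six, with a matching bound for schoolbook circuits. This part adapts classical results on parallel matrix multiplication.

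We have not implemented these constructions, and we claim no speedup at HETAL's size $s=2^{15}$.

## 2 Preliminaries

Logarithms are to base two, $\mathbf e(t)=e^{2\pi\sqrt{-1}\,t}$, and $0<\epsilon\le 1/2$. The norm of a matrix is its $\ell_\infty$ operator norm.

### 2.1 Homomorphic Operations

A ciphertext holds a vector $v\in\mathbb C^{\mathbb Z_s}$, where $s$ is a power of two. We charge levels as Lee et al. do.

- **Addition** and multiplication by $-1$ or $\sqrt{-1}$ consume no level.
- **Rotation**, written $(z^tv)(x)=v(x-t)$, consumes no level.
- **Masking** ($\mathsf{CMult}$) multiplies slotwise by a public vector with entries of modulus at most one. It consumes a level, even if the vector is constant. We identify a mask with a diagonal matrix.
- **Multiplication** of two ciphertexts ($\mathsf{Mult}$, written $\odot$) consumes a level. We use it only for matrix products.

The *depth* of a circuit is the largest number of levels consumed along a path. A linear circuit that computes $M'$ in place of $M$ has *error* $\|M'-M\|$. A *filter* is a Laurent polynomial in $z$.

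### 2.2 Precision Model

Depth alone could mislead, because repeated doubling can hide many levels in one enormous integer. We therefore also bound the *gain* $G$ of a linear circuit, which is its number of input-output paths. The sum $v+v$ counts as two paths.

Consider a circuit of constant depth with $N$ gates, on an input with $\|v\|_\infty\le1$. All intermediate values have modulus at most $G$. If every mask and gate output is perturbed by at most $\delta\le1$ per slot, summing over paths shows that the output moves by $O(NG\delta)$.

We call a family of circuits *stable* if $N$ and $G$ are $(s/\epsilon)^{O(1)}$. Stable circuits of constant depth work in fixed-point arithmetic with $O(\log(s/\epsilon))$ bits. Up to a constant factor, their levels thus have the usual size.

### 2.3 Encoding

Let $n$ be a power of two with $n^2\le s$. Entry $(i,j)$ of an $n\times n$ matrix occupies slot $in+j$. The transposition map $\mathsf T_n$ sends this slot to $jn+i$ and clears all unused slots.

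## 3 Algorithm

This section states the constructions. The proofs are in the Appendix.

### 3.1 Chirp Filters without Depth

For odd $Q$, the *chirp* is the $Q$-periodic function $\chi(t)=\mathbf e(t^2/Q)$. When $Q$ is a product of small coprime numbers, convolution with $\chi$ factors into short filters. Their coefficients are roots of unity, so applying them in turn would consume one level per factor. We instead expand the coefficients into Gaussian-integer digits and compute only the leading digits of the whole product.

**Proposition 3.1.** *For every sufficiently large integer $m$ there are an odd $Q\in[m,3m)$, a positive integer $k=O(\log m/\log\log m)$ and a filter $H=\sum_{|t|\le kQ}h(t)z^t$ with the following properties.*

1. *We have $|h(t)|\le1$ for all $t$, and $h(t)=\chi(t)$ for $|t|<Q$.*
2. *For $0<\eta<1$, a circuit of depth zero computes a filter $\widetilde H$ with $\|\widetilde H/\Delta-H\|\le\eta$, for some integer $\Delta\ge1/\eta$. It has $O(\log^{3/2}m\,\log(m/\eta))$ rotations, $\mathrm{polylog}(m/\eta)$ gates and gain $(m/\eta)^{O(1)}$.*

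*Property 2 also holds for the filter $\overline H$ with conjugate coefficients, and for $H(\lambda z)$ whenever $|\lambda|=1$.*

We call all of these *chirp filters*.

### 3.2 Structured Matrices and Bootstrapping

A mask between two chirp filters produces an arbitrary Hankel matrix, up to diagonal factors.

**Theorem 3.2.** *Let $M$ be an $s\times s$ matrix with entries of modulus at most one. Suppose that its rows and its columns can each be cut into at most $g$ intervals so that all blocks are Hankel, or all are Toeplitz. For any masks $\mu,\mu'$, a stable circuit of depth three computes $\mu'M\mu$ with error at most $\epsilon$, using*
$$O\big((g+\log s)\log^{3/2}s\,\log(s/\epsilon)\big)$$
*rotations and $\mathrm{poly}(g,\log(s/\epsilon))$ gates.*

The linear steps of bootstrapping (Cheon et al., 2018) are built from the matrix
$$U_{j,t}=\mathbf e\big(5^jt/(4s)\big),\qquad 0\le j,t<s.$$
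The step $\mathsf{SlotToCoeff}$ applies $U\Pi$, and $\mathsf{CoeffToSlot}$ applies its inverse $s^{-1}(U\Pi)^*$. The permutation $\Pi$ is usually bit reversal. Any permutation will do, because the modular reduction between the two steps acts slotwise.

**Corollary 3.3.** *The Fourier matrix $(\mathbf e(xy/s))_{x,y}$ has a stable circuit of depth three with error at most $\epsilon$ and $O(\log^{5/2}s\,\log(s/\epsilon))$ rotations. So do $U\Pi$ and its inverse, for a suitable $\Pi$.*

### 3.3 Encrypted Transposition

Transposition reverses each antidiagonal, and reversal is a Hankel matrix. This leads to a circuit of depth three whose last mask only removes unwanted values. We replace that mask by a trigonometric polynomial with few terms. Each term can be moved through a chirp filter and merged with the previous mask, which saves a level.

**Theorem 3.4.** *The map $\mathsf T_n$ is computed with error at most $\epsilon$ by stable circuits with $\mathrm{polylog}(n/\epsilon)$ gates and*

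1. *depth three and $O(\log^{5/2}n\,\log(n/\epsilon))$ rotations, or*
2. *depth two and $O(\log^{7/2}n\,\log^2(n/\epsilon))$ rotations.*

For square operands in single ciphertexts, the products $AB$, $AB^{\intercal}$ and $A^{\intercal}B$ are therefore interchangeable at a price of two levels and polylogarithmically many rotations.

Call a circuit *cancellation-free* if it uses only additions, rotations and masks with entries in $[0,1]$. The earlier transposition algorithms of Section 1 can be written in this form. Even within this class, a second level removes the polynomial cost.

**Theorem 3.5.** *A cancellation-free circuit of depth two computes $\mathsf T_n$ exactly, with $0/1$ masks, gain $O(n)$ and $2^{O(\sqrt{\log n})}$ rotations.*

### 3.4 Encrypted Matrix Multiplication

View the slots as a row-major $s_0\times s_1$ grid, and let $c$ be a power of two with $2\le c\le\min(s_0,s_1)$. We use HETAL's formats for its two products.

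- For $AB^{\intercal}$, the matrix $A$ fills the grid and $B\in\mathbb R^{c\times s_1}$ is tiled vertically. The output is tiled horizontally.
- For $A^{\intercal}B$, the matrix $B$ fills the grid and $A\in\mathbb R^{s_0\times c}$ is tiled horizontally. The output is tiled vertically.

Lee et al. use $O(c\log s_1)$ and $O(c\log s_0)$ rotations, respectively.

**Proposition 3.6.** *These products can be computed exactly with $O(c^{2/3}+\log s_1)$ and $O(c^{2/3}+\log s_0)$ rotations, respectively, using $c$ ciphertext multiplications and depth at most six.*

This uses more levels than the original algorithms, and twice as many ciphertext multiplications.

## 4 Lower Bounds

### 4.1 Transposition

In a circuit with $R$ rotation gates, the total shift along a path is one of at most $2^R$ subset sums. Since $\mathsf T_n$ moves slots by at least $n$ different amounts, every circuit with error below one has $R\ge\log n$.

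Much more holds without cancellation. Let $r_3(n)$ be the largest size of a subset of $\{1,\dots,n\}$ with no nontrivial three-term arithmetic progression.

**Theorem 4.1.** *Let $n\ge4$ and $s=n^2$. Suppose that a cancellation-free circuit with $R$ rotations and gain $G$ computes $\mathsf T_n$ with error at most $n^{-6}$.*

1. *If its depth is at most one, then $R\ge\sqrt n-1$.*
2. *If its depth is at most two, then $(R+1)^4(1+\log G)\ge n/r_3(n)$.*

Bloom and Sisask (2023), refining Kelley and Meka (2023), proved that $r_3(n)\le n\exp(-\gamma\log^{1/9}n)$ for a constant $\gamma>0$. Hence part 2 gives $R\ge\exp(\Omega(\log^{1/9}n))$ when $G=n^{O(1)}$. Any better bound on $r_3$ carries over.

| Depth | Circuits | Earlier upper bound | New upper bound | Lower bound |
|---|---|---|---|---|
| 1 | cancellation-free | $O(n^{1/2})$ | none | $\sqrt n-1$ |
| 2 | cancellation-free | $O(n^{1/4})$ | $2^{O(\sqrt{\log n})}$ | $\exp(\Omega(\log^{1/9}n))$ |
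| 2 | general | $O(n^{1/4})$ | $O(\log^{11/2}n)$ | $\log n$ |
| 3 | general | $O(n^{1/6})$ | $O(\log^{7/2}n)$ | $\log n$ |

*Table 1. Rotations for transposition by stable circuits, with $s=n^2$ and error $n^{-6}$.*

### 4.2 Matrix Multiplication

Call a circuit for a matrix product *schoolbook* if it meets two conditions. First, every scalar product in the definition of the matrix product is formed in some slot from copies of its two factors. Second, every real or imaginary part that moves between slots and contributes to the result is a multiple of one input entry, or of a partial sum of one output entry. This allows HETAL's complexification and excludes Strassen-type algorithms.

**Proposition 4.2.** *The rotation counts of Proposition 3.6 are optimal up to a constant factor among schoolbook circuits of any depth.*

## 5 Related Work

**Homomorphic linear transformations.** The closest works are Ma et al. (2024) for transposition, and Chen et al. (2019) and Han et al. (2019) for Fourier transforms. They factor the matrix and spend a level on each factor. Köstler and Guimarães (2026) still describe the same choice between one level with square-root cost and many levels with logarithmic cost. We know of no earlier constant-depth circuit with subpolynomially many rotations for these maps on a fully packed ciphertext. Transposition is cheap in some other formats, including bicyclic encoding (Chen et al., 2024) and large matrices spread over many coefficient-encoded ciphertexts (Bae et al., 2025). Logarithmic lower bounds by counting dependencies are standard; see Bkakria et al. (2026).

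**Chirps and precision.** Identity (1) below is a form of the method of Bluestein (1970). Splitting over coprime moduli goes back to Good (1958), multiplicative reindexing to Rader (1968), and the Chebyshev window to Dolph (1946). Lemma A.1 is a truncated multiple-precision product. Cheon et al. (2023) used that idea to reduce the modulus consumed by ciphertext multiplication. We apply it to scalars, whose digits can have constant size.

**Progression-free sets and communication.** The sets in Theorem 3.5 are those of Behrend (1946). Chandra et al. (1983) and Coppersmith and Winograd (1990) used progression-free sets to isolate terms in a similar way. Proposition 3.6 combines the skewing of Cannon (1969) with the three-dimensional partition of matrix multiplication (Aggarwal et al., 1990). Proposition 4.2 follows Irony et al. (2004).

## 6 Conclusion

Under HETAL's accounting of levels, transposition and the Fourier transforms of CKKS need only constant depth and polylogarithmically many rotations. At depth two, stable and accurate transposition at this cost requires cancellation. We leave open the complexity of transposition at depth one with cancellation, and whether $O(\log n)$ rotations suffice at some constant depth. It also remains to be seen whether a version with few factors helps at practical sizes.

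## A Chirp filters and structured matrices

In Appendices A and B, the upper bounds are proved for large dimensions. Bounded dimensions are covered by using one rotation and one mask for each nonzero cyclic diagonal.

### A.1 Products of short filters

**Lemma A.1.** *Let $H=H_1\cdots H_k$, where each filter $H_j$ has coefficients of modulus at most one and is supported on an arithmetic progression with at most $p$ terms. For $0<\eta<1$, put*
$$L=\lceil k\log(12p)+\log(1/\eta)\rceil.$$
*A circuit of depth zero computes a filter $\widetilde H$ with $\|4^{-L}\widetilde H-H\|\le\eta$. It has at most $2k\lceil\sqrt p\rceil(L+1)$ rotations, $\mathrm{poly}(k,p,L)$ gates and gain at most $2\cdot8^L$.*

*Proof.* Expand the real and imaginary parts of all coefficients in base four. This gives $H_j=\sum_{r\ge0}4^{-r}H_{j,r}$, where the coefficients of $H_{j,r}$ have integer real and imaginary parts in $[-3,3]$. Each $H_{j,r}$ has norm at most $6p$ and is computed at depth zero with at most $6p$ paths.

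Set $K_{0,0}=1$ and $K_{0,r}=0$ for $r>0$, and define
$$K_{j,r}=\sum_{r'=0}^{r}H_{j,r-r'}K_{j-1,r'}.$$
Then $K_{k,r}$ is a sum of $\binom{r+k-1}{k-1}\le2^{r+k}$ products. Its norm and its number of paths are therefore at most $2^r(12p)^k$. Moreover, $H=\sum_{r\ge0}4^{-r}K_{k,r}$.

Take $\widetilde H=\sum_{r=0}^L4^{L-r}K_{k,r}$, with the powers of four obtained by doubling. Then
$$\|4^{-L}\widetilde H-H\|\le(12p)^k\sum_{r>L}2^{-r}\le\eta,$$
and the gain is at most $2\cdot4^L(12p)^k\le2\cdot8^L$.

It remains to count rotations. The support of $H_j$ lies in a sumset $E+F$ with $|E|,|F|\le\lceil\sqrt p\rceil$. Fix one representation of each element of the support. At stage $j$, rotate each of the $L+1$ vectors $K_{j-1,r'}v$ by every element of $E$. For each $r\le L$ and $f\in F$, form the required Gaussian-integer combination of these vectors and rotate it by $f$. Summing over $f$ gives $K_{j,r}v$. A stage thus uses at most $2\lceil\sqrt p\rceil(L+1)$ rotations, and this sharing does not change the number of paths. ∎

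*Proof of Proposition 3.1.* Let $q_2,\dots,q_k$ be the longest initial run of the primes $5,7,11,\dots$ whose product is at most $m$. Let $q_1$ be the least power of three, possibly $1$, such that $Q=q_1\cdots q_k\ge m$. Then $Q<3m$, and $q_1$ is less than three times the first omitted prime. By Chebyshev's estimates, all $q_j$ are $O(\log m)$. Since $(k-1)!\le m$, we have $k=O(\log m/\log\log m)$.

By the Chinese remainder theorem, every integer has a unique expression
$$t=t_0Q+\sum_{j=1}^kt_jQ/q_j,\qquad t_0\in\mathbb Z,\quad 0\le t_j<q_j.$$
The cross terms in $t^2$ are multiples of $Q$, so $\chi(t)=\prod_{j\ge1}\chi(t_jQ/q_j)$. Define
$$H=\Big(\sum_{t_0=-k}^{0}z^{t_0Q}\Big)\prod_{j=1}^k\Big(\sum_{t_j=0}^{q_j-1}\chi(t_jQ/q_j)\,z^{t_jQ/q_j}\Big).$$
The coefficient of $z^t$ is $\chi(t)$ if $-k\le t_0\le0$, and zero otherwise. Since $\sum_{j\ge1}t_jQ/q_j\in[0,kQ)$, this condition holds whenever $|t|<Q$, and it forces $|t|\le kQ$. This proves property 1.

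Apply Lemma A.1 to these $k+1$ factors. Here $p=O(\log m)$, so $L=O(\log(m/\eta))$, and property 2 follows with $\Delta=4^L$. Conjugating the coefficients or substituting $\lambda z$ for $z$ preserves the support and the coefficient moduli of each factor. ∎

**Replacement rule.** We will first design operators using exact chirp filters. Suppose that such an operator is a sum of at most $K$ terms. Suppose that each term is a product of two chirp filters, at most three diagonal matrices and possibly rotations, all of norm at most $K$. Suppose also that each filter is applied directly after a diagonal matrix.

Replace each filter by its version $\widetilde H$ with $\eta=\epsilon/(6K^5)$, and divide the preceding diagonal matrix by $\Delta$. That diagonal matrix becomes a valid mask, and the operator changes by at most
$$K\cdot K^3(2K\eta+\eta^2)\le\epsilon/2.$$
In our applications $K=(m/\epsilon)^{O(1)}$. The resulting circuit is then stable, and each filter evaluation takes $O(\log^{3/2}m\,\log(m/\epsilon))$ rotations.

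### A.2 Hankel matrices

For a function $a:\mathbb Z_Q\to\mathbb C$ with $|a|\le1$, put
$$\mu_a(u)=\chi(u)^{-2}\,\frac1Q\sum_{t\in\mathbb Z_Q}a(t)\,\mathbf e(2ut/Q).$$
Then $|\mu_a|\le1$. We have $(y-u)^2+(u-x)^2=x^2+y^2+2u^2-2u(x+y)$. Since $Q$ is odd, orthogonality of characters gives
$$\sum_{u\in\mathbb Z_Q}\chi(y-u)\,\mu_a(u)\,\chi(u-x)=\chi(x)\chi(y)\,a(x+y).\tag{1}$$

*Proof of Theorem 3.2.* Put $b=\lfloor s/(6\log s)\rfloor$ and apply Proposition 3.1 with $m=2b$. For large $s$ we have $(k+1)Q\le s$. Hence $h(t+ls)=0$ when $|t|<Q$ and $l\ne0$. The matrix of $H$ on $\mathbb Z_s$ therefore has entry $\chi(u-x)$ for all $u,x\in[0,Q)$.

Refine the row and column partitions to $O(g+\log s)$ intervals of length at most $b$. In the Hankel case, block $(I,J)$ has entries $a_{IJ}(x+y)$ in local coordinates $0\le x,y<b$. Since $Q\ge2b$, we may extend $a_{IJ}$ by zero to $\mathbb Z_Q$. The circuit has three steps.

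1. For each column interval $J$, rotate the input so that $J$ starts at slot $0$. Apply one mask that selects this interval and multiplies it by $\overline\chi$ and the corresponding entries of $\mu$. Apply $H$ and call the result $f_J$.
2. For each row interval $I$, apply $H$ to $\sum_J\mu_{a_{IJ}}f_J$, where the masks are supported on $[0,Q)$.
3. Apply one mask that selects the first $|I|$ slots and multiplies them by $\overline\chi$ and the corresponding entries of $\mu'$. Rotate them to $I$, and sum over $I$.

By (1), this computes $\mu'M\mu$. It evaluates $O(g+\log s)$ chirp filters. The replacement rule with $K=s^2$ completes this case.

For Toeplitz blocks $a_{IJ}(y-x)$, use $\overline H$ in step 2 and $\chi$ in step 3, with middle masks $Q^{-1}\sum_ta_{IJ}(t)\,\mathbf e(-2ut/Q)$. Correctness follows in the same way from $(u-x)^2-(y-u)^2=x^2-y^2+2u(y-x)$. ∎

*Proof of Corollary 3.3.* Since $2xy=(x+y)^2-x^2-y^2$, the Fourier matrix is a Hankel matrix between two masks.

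For $U$, consider the orbits of multiplication by $5$ on $\mathbb Z_s$. Modulo any power of two, $5$ generates a subgroup of index at most two in the units. Thus there are at most $2\log s+1$ orbits. Let $\Pi$ list them one after another, each in the order $t_0,5t_0,5^2t_0,\dots$.

The $l$-th element of an orbit is $t=5^lt_0-\beta s\in[0,s)$ for some integer $\beta$. As $5^j\equiv1\pmod4$,
$$U_{j,t}=\mathbf e\big(5^{j+l}t_0/(4s)\big)\,\mathbf e(-\beta/4).$$
Within an orbit, the first factor depends only on $j+l$ and the second only on the column. Hence $U\Pi$ is a row of $O(\log s)$ Hankel blocks times a mask. Its inverse $s^{-1}(U\Pi)^*$ is a mask times a column of Hankel blocks. Theorem 3.2 applies to both. ∎

## B Encrypted transposition

### B.1 Reduction to reversals

Say that slot $x(n-1)\bmod s$ has *position* $x$. Since $n-1$ is odd, this relabeling is an automorphism of $\mathbb Z_s$. It preserves the class of circuits and their costs. We use positions throughout this appendix.

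Passing from entry $(i,j)$ to $(i+1,j-1)$ increases the position by one. Each antidiagonal is therefore an *arc* of at most $n$ consecutive positions. The map $\mathsf T_n$ acts on it by a reversal $x\mapsto\rho-x$, where $\rho$ depends on the arc.

**Lemma B.1.** *Let $P$ be a power of two with $4n\le P\le s$. The arcs can be divided into $3P/n$ classes with the following property. After choosing an origin for a class, each of its arcs lies in an interval $[0,2n)+lP$, and no two lie in the same interval.*

*Proof.* An arc starts in row $0$ or in column $n-1$. Consider $n$ consecutive positions. Their slots are distinct modulo $n$, so at most one lies in column $n-1$. Any two of them that are not adjacent have slots at cyclic distance at least $2n-2$, so at most two lie in row $0$.

Each window $[bn,(b+1)n)$ thus contains at most three starting positions. Classify an arc by $b\bmod(P/n)$ and by the rank of its starting position within its window. ∎

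To compute $\mathsf T_n$, it suffices to reverse the arcs of each class, clear all other positions, and sum over the classes.

### B.2 Proof of Theorem 3.4

Apply Proposition 3.1 with $m=8n$. Let $P$ be the least power of two with $P\ge(k+1)Q$. For large $n$ we have $P\le s$, and Lemma B.1 gives $O(\log n)$ classes. Fix one class.

Call the sets $\{y:|y|<Q/2\}+lP$ *zones*. Each zone has $Q$ positions and contains at most one arc of the class. Positions in different zones are more than $P-Q\ge kQ$ apart, and the same bound excludes wraparound within a zone. Consequently, the matrix of $H$ vanishes between different zones and has entries $\chi(u-x)$ within each zone.

**Depth three.** Work in local coordinates in a zone whose arc $I$ is reversed by $x\mapsto\rho-x$. Define
$$\mu_1(x)=\overline{\chi(x)\chi(\rho-x)}\quad(x\in I),\qquad \mu_2(u)=\mu_a(u)\quad(|u|<Q/2),$$
where $a$ is the indicator of $\rho\bmod Q$. Do this in every zone containing an arc, and let both masks vanish elsewhere. By (1), for $y$ in the zone,
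$$(H\mu_2H\mu_1v)(y)=\sum_{\substack{x\in I\\ x+y\equiv\rho\ (\mathrm{mod}\ Q)}}\chi(x)\chi(y)\mu_1(x)v(x).$$
Both $y$ and $\rho-x$ lie in the zone, so the congruence means $y=\rho-x$. The value is thus $v(\rho-y)$ on $I$ and zero on the rest of the zone. It is also zero on zones without an arc.

A third mask clears everything outside the zones. Over all classes we evaluate $O(\log n)$ chirp filters, and the replacement rule proves part 1.

**Depth two.** Put $\theta=\pi Q/P$, so that $\theta\le\pi/2$ and $1/\theta=O(\log n)$. Let $C_d$ be the Chebyshev polynomial of degree $d$, and define the $P$-periodic function
$$W(y)=C_d\big(\cos(2\pi y/P)+1-\cos\theta\big).$$
We need three estimates.

- Outside the zones, the argument of $C_d$ lies in $[-1,1]$. Hence $|W|\le1$ there.
- For all real $y$, the argument lies in $[-1,\cosh\theta]$. Hence $|W|\le e^{d\theta}$.
- On an arc we have $0\le y<2n\le Q/4$. The argument is then at least $1+2\sin(3\theta/4)\sin(\theta/4)\ge1+\theta^2/8$. Since $C_d(1+\xi)\ge\frac12(1+\sqrt{2\xi})^d$ for $\xi\ge0$, we get $W\ge\frac12(1+\theta/2)^d$.

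Let $\delta=\epsilon/n^4$, and take the least $d$ with $\frac12(1+\theta/2)^d\ge1/\delta$. Then $d=O(\log n\,\log(n/\epsilon))$ and $e^{d\theta}=(n/\epsilon)^{O(1)}$.

Set $\mu_1'(x)=\mu_1(x)/W(\rho-x)$ on the arcs and zero elsewhere, so that $|\mu_1'|\le\delta$. The operator $WH\mu_2H\mu_1'$ gives exactly the desired output on the zones. Outside them, its error is at most $\delta\|H\|^2=O(\delta n^2\log^2n)$. The total over all classes is at most $\epsilon/2$ for large $n$.

It remains to apply $W$ without a level. Write $W=\sum_{|\nu|\le d}w_\nu e_\nu$, where $e_\nu(y)=\mathbf e(\nu y/P)$. These Fourier coefficients satisfy $|w_\nu|\le e^{d\theta}$. Since $P$ divides $s$, each $e_\nu$ is a character of $\mathbb Z_s$, and as operators $e_\nu z^t=\mathbf e(\nu t/P)\,z^te_\nu$. Therefore
$$WH\mu_2H\mu_1'=\sum_{|\nu|\le d}H\big(\mathbf e(\nu/P)z\big)\,\big(w_\nu e_\nu\mu_2\big)\,H\,\mu_1'.$$
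Each term has only two diagonal factors, and each of its chirp filters follows one of them. The replacement rule gives a stable circuit of depth two with additional error at most $\epsilon/2$. It evaluates $O(d\log n)$ chirp filters, which proves part 2. ∎

### B.3 Proof of Theorem 3.5

Apply Lemma B.1 with $P=4n$ and fix one of the twelve classes. A position $x$ on an arc must move by $d(x)=\rho-2x\in(-n,n)$.

Let $S\subseteq[-n,n)$ have no nontrivial three-term progression. Let $\alpha_S$ be the indicator of the positions $x$ in the class with $d(x)\in S$, and let $\beta_S$ be the indicator of their images. Put $K_S=\sum_{t\in S}z^t$.

We claim that $\beta_SK_S\alpha_S$ sends each selected position to its image and nowhere else. Suppose that it sends $x$ to the image of a selected position $x'$. Different arcs of the class are more than $2n$ apart, so $x$ and $x'$ lie on the same arc. The shift used is
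$$\rho-x'-x=\frac{d(x)+d(x')}{2}\in S.$$
This forces $d(x)=d(x')$, and so $x=x'$. It now suffices to partition $[-n,n)$ into few such sets with cheap filters.

Let $h=\lceil\sqrt{\log(2n)}\rceil$ and $b=2^h$. Write $t+n\in[0,2n)$ with $h$ digits in base $b$. Color $t$ by the top bit of every digit and by the sum of the squares of the digits. There are at most $hb^3$ colors.

Suppose that $t+t'=2t''$ within a color. The digit differences $t_j+t_j'-2t_j''$ have absolute value less than $b$, so they all vanish. Thus one digit vector is the midpoint of the other two. All three lie on a sphere, so they coincide.

Since $2n$ and $b$ are powers of two, the digit vectors range over a product set. We can therefore compute $K_S$ digit by digit, keeping one vector for each partial sum of squares. This takes $O(h^2b^3)$ rotations and has exactly $|S|$ paths. Summing over colors and classes gives $O(h^3b^6)=2^{O(\sqrt{\log n})}$ rotations and gain at most $24n$. ∎

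### B.4 Proof of Theorem 4.1

Delete all gates that lie on no input-output path, and let $M$ be the matrix computed. Define the *stage* of a rotation gate as the largest number of masks on a path from the input to that gate. Stages do not decrease along a path, and they strictly increase across a mask.

**Decomposition.** For depth two, the *type* of a path records four gates, each of which may be absent:

- its last rotation $f$ of stage $0$;
- its first and last rotations $g,g'$ of stage $1$;
- its first rotation $f'$ of stage $2$.

There are $N\le(R+1)^4$ types. The paths of one type are exactly the concatenations of five independently chosen segments, cut at these gates. The segments from the input to $f$, from $g$ to $g'$, and from $f'$ to the output contain no masks. The two segments between them contain no rotations. The sum of all paths of one type therefore has the form
$$C_3D_2C_2D_1C_1.\tag{2}$$
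Here the $D_i$ are nonnegative diagonal matrices, and $C_i=\sum_{t\in\mathbb Z_s}c_i(t)z^t$ has integer coefficients in $[0,G]$. Absent segments contribute the identity.

For depth one, record only the last rotation of stage $0$ and the first of stage $1$. Then $N\le(R+1)^2$, and (2) holds with $C_2$ and $D_2$ equal to the identity.

If $N\ge n$, the claimed inequality holds in either case. Assume that $N<n$.

**A large term for each position.** Choose the origin so that the longest antidiagonal is $[0,n)$, and write $x^*=n-1-x$. For each $x\in[0,n)$, the entry $M(x^*,x)\ge1/2$ is a sum of at most $Ns^2<n^5$ terms
$$c_3(b)\,D_2(x^*-b)\,c_2(x^*-x-a-b)\,D_1(x+a)\,c_1(a),\tag{3}$$
indexed by a type and by $a,b\in\mathbb Z_s$. Choose for each $x$ a term larger than $\tau=1/(2n^5)$. Note that wherever $\mathsf T_n$ has a zero entry, the entry of $M$ is at most $n^{-6}\le\tau/2$.

In a chosen term, $a$ is the unique maximizer of $c_1$. Otherwise some $a'\ne a$ has $c_1(a')\ge c_1(a)$, and then $M(x^*,x+a-a')>\tau$, which is impossible. Likewise $b$ is the unique maximizer of $c_3$, since a competitor $b'$ would give $M(x^*-b+b',x)>\tau$. Thus the type determines $a$ and $b$.

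**Depth one.** The term (3) is nonzero only if $n-1-2x\equiv a+b\pmod s$. Each type is therefore chosen by at most one $x$. This contradicts $N<n$ and proves part 1.

**Depth two.** Let $\gamma_x\in[1,G]$ be the value of $c_2$ in the term chosen for $x$. Color $x$ by its type and by $\lfloor\log\gamma_x\rfloor$. There are at most $N(1+\log G)$ colors.

Suppose that distinct $x,y$ and their midpoint $u$ have the same color. Then $y^*-x=x^*-y=u^*-u$. The middle filter thus connects $x+a$ to $y^*-b$, and $y+a$ to $x^*-b$, both with coefficient $\gamma_u$. Comparing with the product of the terms chosen for $x$ and $y$ gives
$$M(y^*,x)\,M(x^*,y)>\tau^2\,\frac{\gamma_u^2}{\gamma_x\gamma_y}>\frac{\tau^2}{4}.$$
Both entries are at most $\tau/2$, a contradiction. Every color class therefore has at most $r_3(n)$ elements, and $n\le N(1+\log G)\,r_3(n)$. ∎

## C Encrypted matrix multiplication

### C.1 Proof of Proposition 3.6

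Cut the grid into $c\times c$ blocks. For $AB^{\intercal}$, we first compute $Z=XY^{\intercal}$ simultaneously for all pairs of corresponding blocks $X,Y$ of the two inputs.

Write $c=c_1c_2c_3$ with powers of two $c_j\le2c^{1/3}$. Identify $[0,c)$ with $\Gamma=\mathbb Z_{c_1}\times\mathbb Z_{c_2}\times\mathbb Z_{c_3}$ by mixed-radix digits. For $a,b\in\Gamma$, define in every block
$$(\sigma_{a,b}V)(p,q)=V(p+a,q+b).$$
Each of the six digit additions either wraps around or does not. Hence $\sigma_{a,b}$ moves slots by at most $64$ different amounts, and it costs $O(1)$ rotations and one level.

Put $Y'(p,q)=Y(-p-q,q)$. Let $t_1,t_2,t_3$ range over the three factors of $\Gamma$, viewed as subgroups, and compute
$$Z'=\sum_{t_1,t_2}\sigma_{-t_1,\,t_1+t_2}\sum_{t_3}\big(\sigma_{t_1,\,t_3}X\big)\odot\big(\sigma_{-t_2-t_3,\,t_3}Y'\big).$$
With $t=t_1+t_2+t_3$, its entries are
$$Z'(p,q)=\sum_{t\in\Gamma}X(p,q+t)\,Y(-p-q,q+t)=Z(p,-p-q).$$
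The formula uses $c$ multiplications and $c_1c_2+c_1c_3+c_2c_3=O(c^{2/3})$ translations.

The map $Y\mapsto Y'$ moves entries within the columns of a block, and $Z'\mapsto Z$ moves them within its rows. In each case the shifts lie in an arithmetic progression with $2c-1$ terms. Baby-step giant-step evaluation takes $O(\sqrt c)$ rotations and one level for each map.

Finally, sum the blocks of each block row into the first block, mask that block, and replicate it. This takes $2\log(s_1/c)$ rotations and one level. The total depth is six.

For $A^{\intercal}B$, exchange the roles of rows and columns. The final summation then takes $\log(s_0/c)$ rotations. ∎

### C.2 Proof of Proposition 4.2

Suppose that a schoolbook circuit has $R$ rotations. In each rotation, a slot receives two real numbers and sends two. A slot thus has access to at most $2R+1$ entries of each input matrix, and contributes to at most $2R+1$ output entries.

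The inequality of Loomis and Whitney (1949) bounds the size of a finite set of triples by the square root of the product of the sizes of its three two-coordinate projections. Each slot therefore forms at most $(2R+1)^{3/2}$ of the required scalar products. There are $cs$ products and $s$ slots, so $R\ge(c^{2/3}-1)/2$.

Moreover, an entry of $AB^{\intercal}$ depends on $s_1$ slots of $A$, and an entry of $A^{\intercal}B$ depends on $s_0$ slots of $B$. The subset-sum count of Section 4.1 gives $R\ge\log s_1$ and $R\ge\log s_0$, respectively. Combining the two bounds proves the proposition. ∎
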